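\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ints}{\mathbf{Z}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\Expect}{\operatorname{\mathbf{E}}}
\newcommand{\Prob}{\operatorname{\mathbf{Prob}}}
\newcommand{\Card}{\operatorname{\mathbf{Card}}}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\diam}{\operatorname{\mathbf{diam}}}

\begin{document}
\title{Sparse Recovery, Kashin Sections and a Single Random Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed Sensing, Kashin Decomposition, Random Permutations.}
\subjclass[2020]{94A12, 46B06, 60B20, 90C25}

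\begin{abstract}
Linear programming bounds certify $\ell_1$ recovery from $m$ observations only up to cardinality $O(\sqrt m)$. We show that stacking an arbitrary matrix with one copy of itself, with columns in random order, squares the certified cardinality up to a logarithmic factor, which is optimal. In particular, every matrix of coherence $O(1/\sqrt m)$ then attains the Kashin--Garnaev--Gluskin bound. The proof rests on a low $M^*$ estimate for random permutations, and the same method gives a Chevet inequality for signed permutations with no logarithmic loss.
\end{abstract}
\maketitle

\section{Introduction}
Consider a coding matrix $A\in\reals^{m\times n}$ and a sparse signal $u\in\reals^n$, to be decoded from $Au$ through the linear program
\begin{equation}\label{eq:l1}
\begin{array}{ll}
\mbox{minimize} & \|x\|_1\\
\mbox{subject to} & Ax=Au.
\end{array}
\end{equation}
Its performance can be bounded using the two ratios
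\[
S(A)=\max_{Ax=0}\frac{\|x\|_2}{\|x\|_1}
\qquad\mbox{and}\qquad
\alpha_1(A)=\max_{Ax=0}\frac{\|x\|_\infty}{\|x\|_1},
\]
which we set to zero when the nullspace is trivial. The first is the radius of a section of the $\ell_1$ ball, and~\eqref{eq:l1} recovers all signals of cardinality below $S(A)^{-2}/4$ \citep{KT07}. For the best matrices, $S(A)^{-2}$ is of order $m/\log(en/m)$ \citep{Kas77,GG84}. However, $S(A)$ is hard even to approximate \citep{Bha26}. The second ratio is computed by linear programming \citep{JN11a,dAEG11}. \citet{dA11} shows that
\begin{equation}\label{eq:sandwich}
\alpha_1(A)\leq S(A)\leq\sqrt{\alpha_1(A)},
\end{equation}
so a tractable bound always certifies the square root of the threshold $S(A)^{-2}$. To go further, he suggests adding random experiments to $A$ and using the low $M^*$ estimate.

We show that the added experiments can be those of $A$ itself, applied to a shuffled signal. For a uniformly random permutation matrix $\Pi$, write
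\[
A_\Pi=\begin{pmatrix}A\\ A\Pi\end{pmatrix}\in\reals^{2m\times n}.
\]
For \emph{every} matrix $A$ with $m\leq n/2$, we prove that with probability at least $1-1/n$,
\begin{equation}\label{eq:main}
S(A_\Pi)\leq C\,\alpha_1(A)\sqrt{\log\left(2en\,\alpha_1(A)^2\right)}.
\end{equation}
One shuffle thus turns the tractable \emph{lower} bound in~\eqref{eq:sandwich} into an \emph{upper} bound, up to a logarithm which cannot be removed. If $A$ has coherence $O(1/\sqrt m)$, each half of $A_\Pi$ may fail at cardinality $\sqrt m$, yet the two halves together match the best matrices of their size, up to a constant.

Section~\ref{s:tract} describes the test we use. Section~\ref{s:geom} proves a low $M^*$ estimate for permutations, from which Section~\ref{s:rec} derives~\eqref{eq:main} in a form which is stable under noise. Section~\ref{s:chevet} extends the method to bilinear forms. Throughout, $C,c>0$ are absolute constants which may change from line to line, $B_p^n$ is the unit $\ell_p$ ball, $[n]=\{1,\ldots,n\}$, and $h_K(z)=\sup_{x\in K}z^Tx$.

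\section{Tractable bounds}\label{s:tract}
We use a version of the test $\alpha_1(A)\leq\mu$ which accounts for noise, in the spirit of \citet{JN11b}. For $\beta,\mu>0$, it reads
\begin{equation}\label{eq:test}
\|x\|_\infty\leq\beta\|Ax\|_2+\mu\|x\|_1,\qquad\mbox{for all }x\in\reals^n.
\end{equation}
By duality, checking it is a second order cone feasibility problem.

\begin{lemma}\label{lem:dual}
Condition~\eqref{eq:test} holds if and only if there are matrices $Y,Z$ with
\begin{equation}\label{eq:dual}
\idm=A^TY+Z,\qquad \|Ye_j\|_2\leq\beta,\quad\|Ze_j\|_\infty\leq\mu,\quad j\in[n].
\end{equation}
It holds for some $\beta$ whenever $\mu\geq\alpha_1(A)$. It holds with $\beta=1$ when $A$ has coherence at most $\mu$, i.e.\ unit columns whose pairwise inner products are at most $\mu$ in absolute value.
\end{lemma}
\begin{proof}
The right side of~\eqref{eq:test} is the support function of $\beta A^TB_2^m+\mu B_\infty^n$, so~\eqref{eq:test} says that this compact convex set contains every $e_j$. If $\mu\geq\alpha_1(A)$, the Hahn--Banach theorem gives $z_j\in\mu B_\infty^n$ with $z_j^Tx=x_j$ on the nullspace of $A$, so $e_j-z_j$ is in the range of $A^T$. For the last claim, take $Y=A$.
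\end{proof}

Used on $A$ alone, such tests stop at cardinality $O(\sqrt m)$ when $m\leq n/2$ \citep{JN11a}. We only need the following form of this limit, obtained by the projector argument of \citet{dA11}. If $Q$ is the orthogonal projector on the nullspace and has rank $d$, then $d=\Tr Q\leq\alpha_1(A)\sum_{i,j}|Q_{ij}|\leq\alpha_1(A)n\sqrt d$. Hence
\begin{equation}\label{eq:limit}
\alpha_1(A)\geq 1/\sqrt{2n}\qquad\mbox{when }m\leq n/2.
\end{equation}

\section{Geometric bounds}\label{s:geom}
Let $K$ be a symmetric convex body and $M(K^*)$ the mean of $h_K$ on the sphere. In its global form, the low $M^*$ estimate states that $\diam(K\cap UK)\leq CM(K^*)$ for most rotations $U$ (see \citealp{PT86,GMT05}). This is false for permutations. The unit ball of a coordinate subspace of dimension $\delta n$ has $M(K^*)\leq\sqrt\delta$, but it typically shares unit vectors with a permuted copy of itself. We therefore need a notion of width which takes the coordinates into account.

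\subsection{Thin sets}
We ask that the support function have a majorant with small curvature along the axes.

\begin{definition}
A nonempty set $K=-K\subset\reals^n$ is \emph{$\sigma$-thin}, for $\sigma>0$, if there is a convex function $\Phi:\reals^n\to\reals$ with $\Phi\geq h_K$, $\Phi(0)\leq1$ and
\begin{equation}\label{eq:thin}
\Phi(z+se_j)+\Phi(z-se_j)\leq2\Phi(z)+\sigma^2s^2,\qquad z\in\reals^n,\ s\in\reals,\ j\in[n].
\end{equation}
\end{definition}

Symmetric subsets of a $\sigma$-thin set $K$ are $\sigma$-thin, and so is its closure. Rescaling the argument of $\Phi$ shows that $aK$ is $a\sigma$-thin for $a>0$, and that $K-K$ is $2\sigma$-thin. The next lemma supplies our examples, and shows that $\sigma$ dominates $M(K^*)$ up to a constant.

\begin{lemma}\label{lem:thin}
Let $K=-K\subset\reals^n$.
\begin{enumerate}
\item[(a)] If $h_K(z)\leq\|Yz\|_2+\|Zz\|_p$ for all $z$, with $2\leq p<\infty$, then $K$ is $\sigma$-thin as soon as
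\[
\sigma^2\geq\|Ye_j\|_2^2+(p-1)\|Ze_j\|_p^2,\qquad j\in[n].
\]
\item[(b)] If $K$ is $\sigma$-thin and $\xi$ has independent symmetric coordinates, then $\Expect h_K(\xi)\leq\sigma(2\Expect\|\xi\|_2^2)^{1/2}$. In particular, $\|x\|_\infty\leq\sqrt2\,\sigma$ on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\Phi(z)=1+(\|Yz\|_2^2+\|Zz\|_p^2)/2$ and use the inequality $\|a+b\|_p^2+\|a-b\|_p^2\leq2\|a\|_p^2+2(p-1)\|b\|_p^2$, valid for $p\geq2$ \citep{BCL94}. For (b), applying~\eqref{eq:thin} one coordinate at a time gives $s\Expect h_K(\xi)\leq\Expect\Phi(s\xi)\leq1+\sigma^2s^2\Expect\|\xi\|_2^2/2$, and we optimize in $s>0$. The last claim is the case $\xi=\pm e_j$.
\end{proof}

\subsection{Coding level sets}
For $x\in\reals^n$ and $i\geq1$, let
\[
\Lambda_i(x)=\{j\in[n]:\ |x_j|>2^{-i}\}.
\]
If $x\in B_2^n$, each nonzero coordinate has a unique \emph{level} $i\geq1$ such that $2^{-i}<|x_j|\leq2^{1-i}$, and
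\begin{equation}\label{eq:levels}
|\Lambda_i(x)|\leq4^i,\qquad\sum_{i\geq1}4^{-i}|\Lambda_i(x)|\leq 4/3.
\end{equation}
We now show that the level sets of a point in a thin set have short descriptions. Given a $\sigma$-thin set $K$, fix $\Phi$ and a subgradient $g(z)$ of $\Phi$ at each $z$. Put $s_i=2^{-i-3}\sigma^{-2}$, and decode an integer vector $w\in\ints^n$ into the set
\[
\Gamma_i(w)=\{j\in[n]:\ |g(s_iw)_j|>3\cdot2^{-i-2}\}.
\]
The maps $\Gamma_i$ are fixed once and for all with $K$. For a second thin set $K'$, we write them $\Gamma'_i$.

\begin{lemma}\label{lem:code}
Let $K$ be $\sigma$-thin, $x\in K$ and $I_1\subset I_2\subset\cdots\subset[n]$. There are vectors $w_i\in\ints^n$, supported on $I_i$, such that
\[
\Lambda_i(x)\cap I_i\ \subset\ \Gamma_i(w_i)\cap I_i\ \subset\ \Lambda_{i+1}(x)\quad(i\geq1),
\qquad
\sum_{i\geq1}4^{-i}\|w_i\|_1\leq128\,\sigma^2.
\]
\end{lemma}
\begin{proof}
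The function $\Psi(z)=\Phi(z)-z^Tx$ is nonnegative and $\Psi(0)\leq1$. Combining~\eqref{eq:thin} with $\Phi(z-se_j)\geq\Phi(z)-sg(z)_j$ gives
\[
\Psi(z+se_j)\leq\Psi(z)+s\,(g(z)_j-x_j)+\sigma^2s^2.
\]
We run coordinate descent on $\Psi$ from $z=0$, in stages $i=1,2,\ldots$ During stage $i$, as long as some $j\in I_i$ satisfies $|g(z)_j-x_j|>2^{-i-2}$, we add $\pm s_ie_j$ to $z$, with the sign of $x_j-g(z)_j$. Each such step lowers $\Psi$ by at least $2^{-i-2}s_i-\sigma^2s_i^2=4^{-i}/(64\sigma^2)$. Stage $i$ therefore ends after a finite number $d_i$ of steps, and $\sum_i4^{-i}d_i\leq64\sigma^2$.

At the end of stage $i$ we have $z=s_iw_i$, where $w_i$ is an integer vector supported on $I_i$ and $\|w_i\|_1\leq\sum_{l\leq i}2^{i-l}d_l$. Hence $\sum_i4^{-i}\|w_i\|_1\leq2\sum_l4^{-l}d_l\leq128\sigma^2$. The two inclusions hold because $|g(s_iw_i)_j-x_j|\leq2^{-i-2}$ on $I_i$.
\end{proof}

When $I_i=[n]$ for all $i$, we call $(w_i)$ a \emph{code} of $x$. At a single scale, this argument is the mistake bound proof of covering estimates (see \citealp{Zha02}). The fact that all scales share one budget is the mechanism behind Talagrand's bounds for $2$-convex bodies (see \citealp{GMPT08,vH18}).

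\subsection{A low $M^*$ estimate for permutations}
Let $\pi$ be a uniformly random permutation of $[n]$, with matrix $\Pi e_j=e_{\pi(j)}$. We use two elementary bounds. The first is
\begin{equation}\label{eq:kraft}
\sum_{w\in\ints^d}\lambda^{\|w\|_1}=\Big(\frac{1+\lambda}{1-\lambda}\Big)^d\leq e^{3\lambda d},\qquad0<\lambda\leq1/2.
\end{equation}
For the second, note that if $E,F\subset[n]$ are fixed, $|\pi(E)\cap F|$ is hypergeometric with mean $|E||F|/n$. By comparison with the binomial law \citep[Th.~4]{Hoe63}, a hypergeometric variable $X$ satisfies
\begin{equation}\label{eq:hyper}
\Expect s^X\leq\exp\big((s-1)\Expect X\big),\qquad s>0.
\end{equation}
Together, they show that $\pi$ is unlikely to match two small sets which both have short descriptions.

\begin{lemma}\label{lem:match}
Let $\Gamma,\Gamma'$ be fixed maps from $\ints^n$ to subsets of $[n]$, let $0<\kappa\leq1/8$ and
\[
R=\sup\Big\{|\pi(\Gamma(w))\cap\Gamma'(w')|-3\|w\|_1-3\|w'\|_1:\ |\Gamma(w)|\leq\kappa n,\ |\Gamma'(w')|\leq\kappa n\Big\}.
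\]
Then $\Prob[R>7\kappa^{3/2}n+y]\leq\kappa^{y/2}\leq e^{-y}$ for all $y\geq0$.
\end{lemma}
\begin{proof}
Take $s=\kappa^{-1/2}>e$. Bounding the supremum by a sum, then using~\eqref{eq:hyper} and~\eqref{eq:kraft} with $\lambda=s^{-3}=\kappa^{3/2}$, we get
\[
\Expect s^R\leq e^{s\kappa^2n}\sum_{w,w'}\lambda^{\|w\|_1+\|w'\|_1}\leq e^{7\kappa^{3/2}n}\leq s^{7\kappa^{3/2}n}.
\]
Markov's inequality completes the proof.
\end{proof}

Permutations fix constant vectors, so the following estimate must make an exception for vectors which are well spread. This is harmless for sparse recovery, and random signs remove the exception (Corollary~\ref{cor:diam}).

\begin{theorem}[\bf Low $\mathbf{M^*}$ estimate for permutations]\label{th:lowM}
Let $c_0=2^{-14}$, $t\geq1$, and let $K,K'\subset\reals^n$ be $\sigma$-thin with $\sigma^2\leq c_0/t$. With probability at least $1-n^{-t}$, every $x\in K$ with $\|x\|_2=1$ and $\Pi x\in K'$ satisfies
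\[
\|x\|_1>c_0\sqrt n/t.
\]
\end{theorem}
\begin{proof}
Let $\sqrt\rho=2^{-10}/t$, $\kappa_i=4^{i+1}/n$ and $\mathcal I=\{i\geq1:\ \kappa_i\leq\rho,\ 2^{-i}<\sqrt2\,\sigma\}$. Then
\[
\sum_{i\in\mathcal I}\kappa_i^{1/2}\leq2\sqrt\rho,\qquad\sum_{i\in\mathcal I}4^{-i}\leq8\sigma^2/3.
\]
For $i\in\mathcal I$, let $R_i$ be the variable in Lemma~\ref{lem:match} for $\Gamma_i$, $\Gamma_i'$ and $\kappa_i$. With $y=t(\kappa_i^{3/2}n+4)$, the probability bound in that lemma is
\[
\kappa_i^{y/2}\leq\big(\kappa_i^2\exp(-\kappa_i^{3/2}n)\big)^t\leq\big(\kappa_i^{1/2}/n\big)^t\leq\kappa_i^{1/2}n^{-t}.
\]
So with probability at least $1-n^{-t}$,
\begin{equation}\label{eq:event}
R_i\leq8t\kappa_i^{3/2}n+4t,\qquad\mbox{for all }i\in\mathcal I.
\end{equation}

Assume~\eqref{eq:event}, and suppose that a unit vector $x\in K$ has $\Pi x\in K'$ and $\|x\|_1\leq c_0\sqrt n/t\leq\sqrt{\rho n}/8$. The coordinates with $|x_j|\leq4/\sqrt{\rho n}$ contribute at most $1/2$ to $\|x\|_2^2$. Any other coordinate has a level $i$ with $2^{i+1}<\sqrt{\rho n}$, and $2^{-i}<\sqrt2\,\sigma$ by Lemma~\ref{lem:thin}(b). So $i\in\mathcal I$ and $x_j^2\leq4^{1-i}$, which gives
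\begin{equation}\label{eq:mass}
\sum_{i\in\mathcal I}4^{-i}|\Lambda_i(x)|\geq1/8.
\end{equation}
Let $(w_i)$ and $(w_i')$ be codes of $x\in K$ and $\Pi x\in K'$. By~\eqref{eq:levels}, the sets $\Gamma_i(w_i)$ and $\Gamma_i'(w_i')$ have at most $4^{i+1}=\kappa_in$ elements. Moreover,
\[
\pi(\Lambda_i(x))=\Lambda_i(\Pi x)\subset\pi(\Gamma_i(w_i))\cap\Gamma_i'(w_i'),
\]
so $|\Lambda_i(x)|\leq3\|w_i\|_1+3\|w_i'\|_1+R_i$ for $i\in\mathcal I$. Lemma~\ref{lem:code} and~\eqref{eq:event} now give
\[
\sum_{i\in\mathcal I}4^{-i}|\Lambda_i(x)|\leq768\sigma^2+64t\sqrt\rho+11t\sigma^2\leq779c_0+\frac1{16}<\frac18,
\]
which contradicts~\eqref{eq:mass}.
\end{proof}

\section{Sparse recovery conditions}\label{s:rec}
\subsection{Squaring the certified threshold}
A certificate~\eqref{eq:dual} makes the set of nearly sparse, nearly null vectors of $A$ thin. This gives our main result, in which one shuffle replaces the $\ell_\infty$ norm in~\eqref{eq:test} by the Euclidean norm.

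\begin{theorem}\label{th:main}
Suppose $A\in\reals^{m\times n}$ satisfies~\eqref{eq:test} with $\mu\geq1/\sqrt n$. Let $\Pi$ be a uniformly random permutation matrix and $t\geq1$. With probability at least $1-n^{-t}$,
\begin{equation}\label{eq:robust}
\|x\|_2\leq Ct\Big(\beta\|Ax\|_2+\beta\|A\Pi x\|_2+\mu\sqrt{\log(en\mu^2)}\,\|x\|_1\Big),\qquad\mbox{for all }x\in\reals^n.
\end{equation}
In particular, \eqref{eq:main} holds with probability at least $1-1/n$ for every $A$ with $m\leq n/2$.
\end{theorem}
\begin{proof}
Put $L=\log(en\mu^2)\geq1$, $p=4L$, $\delta=c_0/(12t)$, $k=\delta^2/(\mu^2L)$ and
\[
K=\big\{x\in B_2^n:\ \|x\|_1\leq\sqrt k,\ \ \beta\|Ax\|_2\leq\delta\big\}.
\]
Let $q$ be the exponent conjugate to $p$. H\"older's inequality gives $\|x\|_q\leq\|x\|_1^{1-2/p}\|x\|_2^{2/p}\leq k^{1/2-1/p}$ on $K$. With $Y,Z$ as in~\eqref{eq:dual}, we have $z^Tx=(Yz)^TAx+(Zz)^Tx$, hence
\[
h_K(z)\leq(\delta/\beta)\|Yz\|_2+k^{1/2-1/p}\|Zz\|_p.
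\]
Now $\|Ze_j\|_p\leq\mu n^{1/p}$. Also $n/k=n\mu^2L/\delta^2\leq e^{2L}/\delta^2$, so $(n/k)^{2/p}\leq e\delta^{-1/L}\leq e/\delta$. Therefore
\[
\delta^2+p\mu^2k\,(n/k)^{2/p}\leq\delta^2+4e\delta\leq c_0/t,
\]
and Lemma~\ref{lem:thin}(a) shows that $K$ is $\sigma$-thin with $\sigma^2=c_0/t$.

All points of $K$ satisfy $\|x\|_1\leq\delta/\mu\leq c_0\sqrt n/t$. By Theorem~\ref{th:lowM}, with probability at least $1-n^{-t}$, no unit vector $x$ has both $x\in K$ and $\Pi x\in K$. For every unit vector, one of $\beta\|Ax\|_2$, $\beta\|A\Pi x\|_2$ and $\mu\sqrt L\|x\|_1$ then exceeds $\delta$, and~\eqref{eq:robust} follows by homogeneity. To get~\eqref{eq:main}, take $t=1$ and $\mu=\sqrt2\,\alpha_1(A)$, which is allowed by Lemma~\ref{lem:dual} and~\eqref{eq:limit}.
\end{proof}

No assumption is made on the operator norm of $A$ or on the structure of its rows. The usual nullspace argument turns~\eqref{eq:robust} into a guarantee for all signals at once.

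\begin{corollary}\label{cor:rec}
Suppose $A$ satisfies~\eqref{eq:test} with $\mu\geq1/\sqrt n$, and let $k$ be an integer with
\[
1\leq k\leq\frac{c}{\mu^2\log(en\mu^2)}.
\]
With probability at least $1-1/n$, the following holds for all $u$, $b$ and $\eta$ with $\|A_\Pi u-b\|_2\leq\eta$. Any minimizer $\hat x$ of $\|x\|_1$ subject to $\|A_\Pi x-b\|_2\leq\eta$ satisfies
\[
\|\hat x-u\|_2\leq C\beta\eta+\frac1{\sqrt k}\min_{\Card(y)\leq k}\|u-y\|_1.
\]
\end{corollary}
\begin{proof}
Let $x=\hat x-u$ and let $I$ index the $k$ largest entries of $u$ in magnitude. From $\|\hat x\|_1\leq\|u\|_1$ we get $\|x\|_1\leq2\|x_I\|_1+2\|u_{I^c}\|_1\leq2\sqrt k\|x\|_2+2\|u_{I^c}\|_1$. Since $\|A_\Pi x\|_2\leq2\eta$, inequality~\eqref{eq:robust} gives $\|x\|_2\leq C\beta\eta+\|x\|_1/(4\sqrt k)$ when $c$ is small enough. The result follows by combining the two bounds.
\end{proof}

Suppose $m\leq n/2$, and let $k^*=S(A)^{-2}$ be the unknown threshold of $A$. The bounds in~\eqref{eq:sandwich} only ensure a certificate at cardinality of order $\sqrt{k^*}$. Since $\alpha_1(A)\leq S(A)$, the same linear program now guarantees recovery by $A_\Pi$ up to cardinality $ck^*/\log(2en/k^*)$. This guarantee concerns $A_\Pi$ rather than $A$, and it is probabilistic: we do not exhibit a good permutation.

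\subsection{Limits of performance}
The bound~\eqref{eq:main} is optimal, including the logarithm, and the shuffle can improve the true threshold as much as the certified one.

\begin{proposition}\label{prop:sharp}
Let $m$ be a power of four and $4m\leq n\leq m^2/2$. There is $A\in\reals^{m\times n}$ with $\alpha_1(A)\leq m^{-1/2}$ and $S(A)\geq(4m)^{-1/4}$, such that
\[
c\sqrt{\frac{\log(en/m)}{m}}\leq S(A_\Pi)\leq C\sqrt{\frac{\log(en/m)}{m}}.
\]
The lower bound holds for every $\Pi$, and the upper bound with probability at least $1-1/n$.
\end{proposition}
\begin{proof}
Kerdock codes give $m/2+1$ orthonormal bases of $\reals^m$, including the standard and Walsh bases, whose union has coherence $m^{-1/2}$ \citep{CCKS97}. Take $n$ of these vectors, including those two bases, as the columns of $A$. The Walsh transform maps the indicator of a subgroup of order $\sqrt m$ to the indicator of its annihilator. So $A$ has a null vector with $2\sqrt m$ nonzero entries, all equal to $\pm1$, and $S(A)\geq(4m)^{-1/4}$. The bound on $\alpha_1(A)$ and the upper bound follow from Lemma~\ref{lem:dual} and Theorem~\ref{th:main}. The lower bound holds for all matrices in $\reals^{2m\times n}$ \citep{GG84}.
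\end{proof}

Incoherent frames were known to recover \emph{most} signals well beyond cardinality $\sqrt m$ \citep{Tro08,BMW15}, and random scrambling has been used for this purpose \citep{DGNT12}. A union bound cannot make these results uniform. In the example above, a random support of size $k\geq2\sqrt m$ contains the support of a null vector with probability at least $n^{-2\sqrt m}$, while there are $\binom nk$ supports.

Uniform guarantees are known for particular ensembles, with extra logarithmic factors \citep{RV08,KMR14} or for cardinalities below $\sqrt n$ \citep{AR14}, and for particular explicit matrices \citep{BDFKK11,KM26}. The column randomization of \citet{KW11} applies to general matrices, but assumes restricted isometry at the target order. Stacking permuted copies of a parity check matrix goes back to \citet{Gal63}. Over the reals, \citet{GLR10} intersect subspaces along expander graphs, with a distortion which grows slowly with $n$. To our knowledge, Theorem~\ref{th:main} is the first result which reaches the optimal order from the test~\eqref{eq:test} alone.

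\section{Chevet's inequality for permutations}\label{s:chevet}
In this section, $\Pi$ is a \emph{signed} permutation matrix, $\Pi e_j=\varepsilon_je_{\pi(j)}$, with uniform signs independent of each other and of $\pi$. For $K,K'\subset B_2^n$ and a random rotation $U$, the inequality of \citet{Che78} implies that the expected supremum of $v^TUu$ over $K\times K'$ is at most $C(M(K^*)+M(K'^*))$. We prove the same bound for $\Pi$, with thinness in place of $M^*$.

\subsection{Large products}
As in the Kahn--Szemer\'edi bound for random regular graphs \citep{FKS89}, we treat large and small products $u_jv_{\pi(j)}$ separately. The next lemma controls both the sum of the large ones and the variance of the small ones. Its second half combines double sampling with the compression argument of \citet{LW86}.

\begin{lemma}\label{lem:heavy}
Let $K,K'\subset B_2^n$ be $\sigma$-thin, let $\varphi(s)=\min\{|s|,n\sigma s^2\}$ and
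\[
\Delta(\pi)=\sup_{u\in K,\,v\in K'}\ \sum_{j=1}^n\varphi(u_jv_{\pi(j)}).
\]
Then $\Expect\Delta\leq C\sigma$.
\end{lemma}
\begin{proof}
Since $\Delta\leq1$, we can assume $\sigma\leq1/2$. We can also take $K,K'$ compact, and fix a maximizing pair $(u,v)$ for each $\pi$. By symmetry between $(K,\pi)$ and $(K',\pi^{-1})$, it is enough to bound the sum over indices with $|v_{\pi(j)}|\leq|u_j|$. Those with $|v_{\pi(j)}|\leq2\sigma|u_j|$ contribute at most $2\sigma$. For the others, the levels $i$ of $u_j$ and $l$ of $v_{\pi(j)}$ form a pair in
\[
\mathcal P=\big\{(i,l):\ 1\leq i\leq l,\ \ 2^{l-i}<1/\sigma,\ \ 2^{-i}<\sqrt2\,\sigma\big\},
\]
and $\varphi(u_jv_{\pi(j)})\leq16\,\omega_{il}$, where $\omega_{il}=\min\{2^{-i-l},n\sigma4^{-i-l}\}$. It thus suffices to show that
\[
\Expect\sum_{\mathcal P}\omega_{il}N_{il}\leq C\sigma,\qquad\mbox{where }N_{il}=|\pi(\Lambda_i(u))\cap\Lambda_l(v)|.
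\]
For any nonnegative sequence $(b_i)$, summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{\mathcal P}2^{-i-l}b_i\leq2\sum_i4^{-i}b_i,\qquad
\sum_{\mathcal P}2^{-i-l}b_l\leq\frac2\sigma\sum_l4^{-l}b_l,\qquad
\sum_{\mathcal P}2^{-i-l}\leq C\sigma^2.
\end{equation}
Let $(w_i)$ and $(w'_l)$ be codes of $u$ and $v$, and let $\kappa_l=4^{l+1}/n$.

\smallskip
\emph{Pairs with $\kappa_l\leq\sigma^4$.} Lemma~\ref{lem:match}, applied to $\Gamma_i$, $\Gamma_l'$ and $\kappa_l$, gives
\[
N_{il}\leq3\|w_i\|_1+3\|w_l'\|_1+R_{il},\qquad\Expect R_{il}^+\leq7\kappa_l^{3/2}n+1.
\]
By~\eqref{eq:sums} and Lemma~\ref{lem:code}, the expected contribution of these pairs is at most
\[
C\sigma+\frac C\sigma\sum_{\kappa_l\leq\sigma^4}\kappa_l^{1/2}\leq C\sigma.
\]

\emph{Pairs with $\kappa_l>\sigma^4$.} Here we only code $v$ on the coordinates which matter. Let $\pi'$ be an independent copy of $\pi$. Fix a pair $(i,l)$, and put $r=l-i$ and $\lambda_r=(2^r\sigma)^2/2\leq1/2$. For fixed $w\in\ints^n$, $E=\Gamma_i(w)$ and $a=(a',a'')\in\ints^E\times\ints^E$, define
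\[
F=\Gamma_l'\Big(\sum_{j\in E}\big(a'_je_{\pi(j)}+a''_je_{\pi'(j)}\big)\Big),\qquad X=|\pi(E)\cap F|,\qquad X'=|\pi'(E)\cap F|.
\]
Let $J$ be the union of the supports of $a'$ and $a''$, and condition on the restrictions of $\pi$ and $\pi'$ to $J$. This fixes $F$. The variables $X_0=|\pi(E\setminus J)\cap F|$ and $X_0'=|\pi'(E\setminus J)\cap F|$ are then independent and hypergeometric. Their means $\nu,\nu'$ differ by at most $|J|$, because $|F\setminus\pi(J)|$ and $|F\setminus\pi'(J)|$ do. Since $e^{X/3-X'}\leq e^{|J|/3}(3/2)^{X_0}2^{-X_0'}$, inequality~\eqref{eq:hyper} bounds its conditional mean by $e^{|J|/3+(\nu-\nu')/2}$. Hence
\[
\Expect e^{X/3-X'}\leq e^{\|a\|_1}.
\]
Now set
\[
Q_{il}=\sup_{w,a}\Big\{X/3-X'-\|a\|_1\log(e/\lambda_r)-6\lambda_r|E|-6\|w\|_1\log(1/\sigma)-3\sigma^6n\Big\}.
\]
Summing over $a$ and then over $w$, using~\eqref{eq:kraft} with $\lambda=\lambda_r$ and $\lambda=\sigma^6$ respectively, gives $\Expect e^{Q_{il}}\leq1$. In particular, $\Expect Q_{il}^+\leq1$.

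We now return to the maximizing pair $(u,v)$. The sets $E_i=\Gamma_i(w_i)$ increase with $i$, because $E_i\subset\Lambda_{i+1}(u)\subset E_{i+1}$. For each $r$, we can therefore apply Lemma~\ref{lem:code} to $v$ with
\[
I_l=\pi(E_{l-r})\cup\pi'(E_{l-r})\quad(l>r),\qquad I_l=\emptyset\quad(l\leq r),
\]
and we call $w^r_l$ the resulting vectors. Take $w=w_i$. As $w_l^r$ is supported on $I_l$, there is a choice of $a$ with $\|a\|_1=\|w_l^r\|_1$ and $F=\Gamma_l'(w_l^r)$. For this choice, the inclusions in Lemma~\ref{lem:code} give
\[
X\geq N_{il},\qquad X'\leq N'_{il}:=|\pi'(\Lambda_{i+1}(u))\cap\Lambda_{l+1}(v)|,
\]
and therefore
\begin{equation}\label{eq:dense}
N_{il}/3\leq N'_{il}+\|w_l^r\|_1\log(e/\lambda_r)+6\lambda_r|\Lambda_{i+1}(u)|+6\|w_i\|_1\log(1/\sigma)+3\sigma^6n+Q_{il}^+.
\end{equation}

We sum~\eqref{eq:dense} against the weights $\omega_{il}$. The pair $(u,v)$ does not depend on $\pi'$, so the mean of $N'_{il}$ given $\pi$ is $|\Lambda_{i+1}(u)||\Lambda_{l+1}(v)|/n$. Using $\omega_{il}\leq n\sigma4^{-i-l}$ and~\eqref{eq:levels}, the first term contributes at most $C\sigma$. For the other terms we use $\omega_{il}\leq2^{-i-l}=2^r4^{-l}=2^{-r}4^{-i}$. By Lemma~\ref{lem:code} and~\eqref{eq:levels}, the second and third terms contribute at most
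\[
C\sum_{2^r\sigma<1}\Big(2^r\sigma^2\log(e/\lambda_r)+2^{-r}\lambda_r\Big)\leq C\sigma\sum_{2^r\sigma<1}2^r\sigma\,\log\frac{2e}{(2^r\sigma)^2}\leq C\sigma.
\]
By~\eqref{eq:sums}, the last three terms contribute in expectation at most
\[
C\sigma^2\log(1/\sigma)+C\sigma^5n\sum_{\kappa_l>\sigma^4}4^{-l}+C\sigma^2\leq C\sigma,
\]
which completes the proof.
\end{proof}

\subsection{The bilinear bound}
We recall three classical facts about a bounded set $T\subset\reals^n$ \citep{LT91,Led01}.
\begin{itemize}
\item \emph{Sudakov's minoration.} If $T$ contains $N$ points at mutual distances at least $1/4$, then $\log N\leq C(\Expect h_T(\xi))^2$, where $\xi$ is a standard Gaussian vector.
\item \emph{Contraction.} If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then $\Expect\sup_{x\in T}|\sum_j\varepsilon_j\psi(x_j)|\leq2\Expect\sup_{x\in T}|\varepsilon^Tx|$.
\item \emph{Talagrand's concentration inequality.} If $T\subset rB_2^n$, then $\Expect e^{s(h_T(\varepsilon)-\Expect h_T(\varepsilon))}\leq e^{Cs^2r^2}$ for $s\geq0$. The maximum of $N$ such centered variables thus has mean at most $Cr\sqrt{\log N}$.
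\end{itemize}

\begin{theorem}[\bf Chevet's inequality for permutations]\label{th:chevet}
If $K,K'\subset B_2^n$ are $\sigma$-thin and $\Pi$ is a uniformly random signed permutation matrix, then
\[
\Expect\sup_{u\in K,\,v\in K'}v^T\Pi u\leq C\sigma.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:thin}(b) and Sudakov's minoration, there are $1/4$-nets $\mathcal N\subset K$ and $\mathcal N'\subset K'$ with at most $\exp(C\sigma^2n)$ points. Let $\theta=1/(n\sigma)$ and let $\psi$ be the projection of $\reals$ onto $[-\theta,\theta]$, so that $|s-\psi(s)|\leq\varphi(s)$ and $\psi(s)^2\leq\theta\varphi(s)$. Condition on $\pi$, and for $u\in\mathcal N$ define
\[
G_u=\sup_{v\in K'}\sum_{j=1}^n\varepsilon_j\psi(u_jv_{\pi(j)}).
\]
Then $h_{K'}(\Pi u)\leq G_u+\Delta$. Contraction and Lemma~\ref{lem:thin}(b) give $\Expect_\varepsilon G_u\leq3\sigma$. Moreover, $G_u$ is the support function at $\varepsilon$ of a subset of $\sqrt{\theta\Delta}\,B_2^n$, so concentration gives
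\[
\Expect_\varepsilon\max_{u\in\mathcal N}G_u\leq3\sigma+C\sqrt{\theta\Delta\,\sigma^2n}=3\sigma+C\sqrt{\sigma\Delta}.
\]
Averaging over $\pi$ with Lemma~\ref{lem:heavy}, and arguing in the same way for $\Pi^T$, we obtain
\begin{equation}\label{eq:net}
\Expect\max_{u\in\mathcal N}h_{K'}(\Pi u)\leq C\sigma,\qquad\Expect\max_{v\in\mathcal N'}h_K(\Pi^Tv)\leq C\sigma.
\end{equation}

Let $f(\sigma)\leq1$ be the supremum of the expectation in the theorem over all pairs of $\sigma$-thin subsets of $B_2^n$. If $u_0,v_0$ are net points closest to $u,v$, then
\[
v^T\Pi u=v^T\Pi u_0+v_0^T\Pi u-v_0^T\Pi u_0+(v-v_0)^T\Pi(u-u_0).
\]
The first three terms are controlled by~\eqref{eq:net}. In the last one, $4(u-u_0)$ lies in $4(K-K)\cap B_2^n$, which is $8\sigma$-thin, and likewise for $4(v-v_0)$. Hence $f(\sigma)\leq C\sigma+f(8\sigma)/16$ for all $\sigma>0$, and iterating gives $f(\sigma)\leq2C\sigma$.
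\end{proof}

A first consequence is the signed form of the low $M^*$ estimate, with no exceptional vectors.

\begin{corollary}\label{cor:diam}
If $K,K'\subset\reals^n$ are convex and $\sigma$-thin, then $\Prob[\diam(\Pi K\cap K')>2s\sigma]\leq C/s$ for all $s>0$.
\end{corollary}
\begin{proof}
Divide both sets by $s\sigma$ and intersect them with $B_2^n$. The resulting sets are $1/s$-thin. On the event considered, the first contains a unit vector $u$ such that $v=\Pi u$ lies in the second, so $v^T\Pi u=1$. We conclude with Theorem~\ref{th:chevet} and Markov's inequality.
\end{proof}

For ellipsoids, the theorem becomes a dimension-free bound on the operator norm $\|\cdot\|$.

\begin{corollary}\label{cor:matrix}
For all matrices $M$ and $N$ with $n$ columns,
\[
\Expect\|M\Pi N^T\|\leq C\Big(\|M\|\max_j\|Ne_j\|_2+\|N\|\max_j\|Me_j\|_2\Big).
\]
\end{corollary}
\begin{proof}
We can assume $\|M\|=\|N\|=1$. Apply Lemma~\ref{lem:thin}(a) and Theorem~\ref{th:chevet} to the ellipsoids with support functions $\|Nz\|_2$ and $\|Mz\|_2$.
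\end{proof}

When each matrix has columns of equal length, the right side is $C(\|M\|\|N\|_F+\|M\|_F\|N\|)/\sqrt n$, as it is for a random rotation. When $M=N$ sums coordinates in blocks of size $d$, we recover the bound $C\sqrt d$ for a randomly signed $d$-regular bipartite random graph. The closest earlier results are the matrix concentration inequalities of \citet{MJCFT14}, which lose a factor logarithmic in the dimension, and the bounds of \citet{Chi26} on products $V\Pi W$ evaluated at fixed vectors. \citet{Tik26} also uses the entropy of level sets, to study sparse random embeddings of a subspace.

\subsection{Kashin decompositions}
Finally, we apply the theorem to the set of nearly sparse vectors, written in two arbitrary bounded orthonormal systems.

\begin{corollary}\label{cor:kashin}
Let $V,W$ be orthogonal matrices with entries bounded by $b/\sqrt n$ in absolute value, let $U=V\Pi W$ and $\eta>0$. With probability at least $1-C\sqrt{b\eta}$,
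\[
\|x\|_1+\|Ux\|_1\geq\eta\sqrt n\,\|x\|_2,\qquad\mbox{for all }x\in\reals^n.
\]
\end{corollary}
\begin{proof}
Let $T=B_2^n\cap\eta\sqrt nB_1^n$, $K=WT$ and $K'=V^TT$. H\"older's inequality gives $h_K(z)\leq(\eta\sqrt n)^{1/2}\|W^Tz\|_4$, and $\|W^Te_j\|_4^2\leq b/\sqrt n$. By Lemma~\ref{lem:thin}(a), $K$ is $\sqrt{3b\eta}$-thin, and the same holds for $K'$. If the inequality fails for a unit vector $x$, then $x$ and $Ux$ lie in $T$, so $u=Wx\in K$ and $v=V^TUx\in K'$ satisfy $v^T\Pi u=1$. We conclude again with Theorem~\ref{th:chevet} and Markov's inequality.
\end{proof}

The graphs of $U$ and $-U$ are orthogonal complements in $\reals^{2n}$. On both of them, $\|\cdot\|_1/\sqrt n$ is then equivalent to $\|\cdot\|_2$ with constants independent of $n$, so they form a Kashin decomposition.

\end{document}
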